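\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\uf}{\underline{f}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Approximate Quantile Factor Models\\ without Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu (2026) obtains the optimal rate for quantile factor analysis (QFA) from a sub-Gaussian concentration condition, and loses logarithmic factors under mixing. I show that concentration is unnecessary. QFA attains the optimal rate under a strictly weaker condition, which can be verified from fourth moments of bounded transformations of the errors. Four-wise independence is enough, whereas under three-wise independence no estimator is uniformly consistent. Summable strong mixing coefficients are also enough, with no logarithmic loss, which answers a question left open by Liu. The costs of serial and cross-sectional dependence add rather than multiply, and the resulting bound is minimax optimal. With bounded densities and geometric mixing, QFA also attains the optimal rate in the maximum norm.
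\end{abstract}

\section{Introduction}

The theory of approximate factor models for the mean rests on a few moments of the idiosyncratic errors. Chamberlain and Rothschild (1983) bound the eigenvalues of their covariance matrix. Bai and Ng (2002) add conditions on their products and show that principal components have error of order $1/L$, where $L=\min\{\sqrt N,\sqrt T\}$. No exponential inequality is involved.

The theory for quantiles has asked for much more. Chen, Dolado and Gonzalo (2021, henceforth CDG) prove that quantile factor analysis (QFA) has error $O_P(1/L)$ under independence. Liu (2026, Theorem 1), the closest earlier result, proves the bound $O_P(\sqrt{C_D}/L)$ when sums of bounded functions of the errors have sub-Gaussian tails with a dependence constant $C_D$. That paper argues that exponential bounds are required, because the criterion is nonsmooth and has $(N+T)r$ parameters. For geometrically mixing errors its bounds contain logarithmic factors, and it leaves open whether they are necessary.

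Does a quantile factor model really need more than the low-order moments that suffice for the mean? I show that it does not.

\emph{Contribution.} There are four results. First, Theorem 1 bounds the error of QFA in every finite sample under a new condition, Assumption W. The estimator and the conditions on the factors and densities are those of Liu (2026). Liu's concentration condition implies W with the same bound. The converse fails: there are models in which W gives the error $1/L$ while $\sqrt{C_D}/L$ does not tend to zero (Proposition 1).

Second, W follows from two variance inequalities, or from spatio-temporal mixing at a polynomial rate (Propositions 2 and 3). The resulting orders of the root mean squared error are as follows. The rows on serial mixing assume a fixed number of classes of independent units.
\begin{center}\small
\begin{tabular}{lcc}
\hline
Errors & Liu (2026) & This paper\\
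\hline
Concentration with constant $C_D$ & $\sqrt{C_D}/L$ & $\sqrt{C_D}/L$\\
Four-wise independent & not covered & $1/L$\\
Geometric $\beta$-mixing & $\sqrt{\log NT}/L$ & $1/L$\\
Geometric $\alpha$-mixing & $(\log NT)(\log T)/L$ & $1/L$\\
Summable $\alpha$-mixing & not covered & $1/L$\\
Polynomially mixing field & not covered & $1/L$\\
Independent $m\times n$ blocks & $\sqrt{mn}/L$ & $\sqrt{m/N}+\sqrt{n/T}$\\
\hline
\end{tabular}
\end{center}
Third, under geometric $\alpha$-mixing and some additional regularity, the \emph{largest} error over all units and dates is $O_P(\sqrt{\log NT}/L)$ (Theorem 2). This is smaller than the earlier bound on the average error. Fourth, the additive bound and the maximum-norm bound are minimax optimal, and four-wise independence cannot be reduced to three-wise independence (Theorem 3).

The proof does not control the centered criterion uniformly. After the linear term is removed, the check loss leaves a nonnegative remainder (Knight, 1998), which only has to be bounded from below. This is the principle of the small-ball method of Mendelson (2015). I bound the remainder by counting errors in disjoint bands near the quantile. The new step is that, when factors are pervasive, each band has to be counted only on a bounded number of rectangles. Each side of such a rectangle either consists of poorly estimated indices or is a deterministic set with those indices removed (Lemma A.3). Operator norms then multiply the \emph{squared} estimation error, so they need only be small and do not enter the rate.

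Several other tools are borrowed. Bounding rectangle counts by an operator norm, and that norm by four-cycles, is standard for quasi-random graphs (Chung, Graham and Wilson, 1989). I know the use of random signs to add up variances from Rio (2017). The proof of Theorem 2 iterates over level sets in the manner of De Giorgi.

Related work includes the panel quantile model with unobserved factors of Ando and Bai (2020). Belloni, Chen, Madrid Padilla and Wang (2023) treat a nuclear-norm estimator under polynomial $\beta$-mixing, with a bound that grows with a block length. The nuclear-norm bounds of Wang, Su and Zhang (2022) contain logarithmic factors. He, Kong, Yu and Zhang (2020) state pointwise and maximal error bounds for alternating quantile regression under smooth densities and high-level exponential moment conditions.

Section 2 describes the model and the estimator, Section 3 gives the results, and Section 4 concludes. All proofs are in Appendix A.

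\section{The Quantile Factor Model}

\subsection{Model}

Fix $\tau\in(0,1)$. The observations are
\[
x_{it}=\lambda_{0i}'f_{0t}+\ve_{it},\qquad P(\ve_{it}\le0)=\tau,\qquad i\le N,\quad t\le T,
\]
with $\lambda_{0i},f_{0t}\in\mathbb R^r$. The true parameter $\theta_0=(\Lambda_0,F_0)$ is treated as nonrandom. As in Liu (2026), all statements may instead be read conditionally on any $\sigma$-field that determines $\theta_0$ and under which the assumptions hold with nonrandom constants. The score is $\psi_{it}=\tau-\I\{\ve_{it}\le0\}$, and $\Psi=(\psi_{it})$. I write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm.

\subsection{The QFA estimator}

Let $\Theta^r$ be the set of $\theta=(\Lambda,F)$ such that $\|\lambda_i\|,\|f_t\|\le B$, $F'F/T=I_r$, and $\Lambda'\Lambda/N$ is diagonal with nonincreasing entries. The QFA estimator $\widehat\theta$ of CDG is any global minimizer over $\Theta^r$ of
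\[
M(\theta)=\frac1{NT}\sum_{i,t}\rho_\tau(x_{it}-\lambda_i'f_t),\qquad\rho_\tau(u)=u(\tau-\I\{u\le0\}).
\]
The error in the common component is $d(\theta)=\|\Lambda F'-\Lambda_0F_0'\|/\sqrt{NT}$. The diagonal matrix $\widehat S$ contains the signs of the diagonal of $\widehat F'F_0$, with $\mathrm{sgn}(0)=1$.

\section{Asymptotic Theory under Weak Dependence}

\subsection{Assumptions and consistency}

The first two assumptions are those of Liu (2026). I write A1 in finite-sample form. Distinct positive limits of the $\sigma_{Nk}$, as assumed there, imply it for large $N$.
\begin{description}
\item[A1 (Parameter space)] $\theta_0\in\Theta^r$, and $\Lambda_0'\Lambda_0/N=\mathrm{diag}(\sigma_{N1},\dots,\sigma_{Nr})$ satisfies $\sigma_{Nk}-\sigma_{N,k+1}\ge\gamma>0$ for $k\le r$, where $\sigma_{N,r+1}=0$.
\item[A2 (Density)] $\ve_{it}$ has a distribution function $F_{it}$ with $F_{it}(0)=\tau$, and a density that is at least $\uf>0$ on $[-\kappa,\kappa]$, where $\kappa>0$.
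\end{description}
The ranks $U_{it}=F_{it}(\ve_{it})$ are uniform on $[0,1]$. Let $g(U)$ be the $N\times T$ matrix with entries $g(U_{it})$. For an interval $\cI\subset[0,1]$ of length $|\cI|$, define
\[
Z(\cI)=\big(\I\{U_{it}\in\cI\}-|\cI|\big)_{i,t},\qquad\omega(\cI)=\|Z(\cI)\|_\op/\sqrt{NT}.
\]
\begin{description}
\item[W (Weak dependence)] There are $\eta=\eta_{NT}>0$ and $\mu\ge0$ such that:

(a) for every measurable $g:[0,1]\to[-1,1]$ with $\int_0^1g=0$, the eigenvalues of $\E[g(U)g(U)']$ and $\E[g(U)'g(U)]$ are at most $NT\eta^2$;

(b) for every interval $\cI\subset[0,1]$,
\[
\E\big[(\omega(\cI)-\mu|\cI|)_+^2\big]\le\eta\,(|\cI|+\eta).
\]
\end{description}
Part (a) is the eigenvalue condition of the mean case, applied to bounded transformations of the errors. Part (b) says that, once $|\cI|$ is large relative to $\eta$, any common component in the indicators of $\cI$ is small relative to their mean.

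\begin{thm}[Consistency without concentration]
There are constants $\mu_0,c,C>0$, depending only on $(r,B,\gamma,\kappa,\uf)$, with the following property. Suppose that A1, A2 and W hold with $\mu\le\mu_0$. For all $N$, $T$ and $K\ge1$, with probability at least $1-C/K$,
\begin{equation}\label{growth}
M(\theta)-M(\theta_0)\ge c\,d(\theta)^2-CK^2\eta^2\qquad\text{for all }\theta\in\Theta^r,
\end{equation}
and
\begin{equation}\label{rate}
\frac{\|\widehat\Lambda\widehat F'-\Lambda_0F_0'\|}{\sqrt{NT}}
+\frac{\|\widehat\Lambda-\Lambda_0\widehat S\|}{\sqrt N}
+\frac{\|\widehat F-F_0\widehat S\|}{\sqrt T}\le CK\eta.
\end{equation}
In particular, all three errors are $O_P(\eta)$.
\end{thm}

The theorem needs no moments of $\ve_{it}$, no upper bound on the densities and no restriction on $N/T$. The bound does not depend on $\mu$. The selection rules of CDG for the number of factors also remain valid.

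\begin{cor}[Number of factors]
Suppose that A1, A2 and W hold with $\mu=0$. Fix $k_{\max}>r$, and assume that $\Lambda_0F_0'$ is the common component of some element of $\Theta^{k_{\max}}$. Let $\widehat\theta^l$ minimize $M$ over $\Theta^l$, and let $\widehat d_j$ be the diagonal entries of $\widehat\Lambda'\widehat\Lambda/N$ for $l=k_{\max}$. If $P_{NT}\to0$ and $P_{NT}/(\eta\log(2L))\to\infty$, then
\[
\sum_{j\le k_{\max}}\I\{\widehat d_j>P_{NT}\}\qquad\text{and}\qquad\arg\min_{1\le l\le k_{\max}}\{M(\widehat\theta^l)+lP_{NT}\}
\]
both equal $r$ with probability tending to one.
\end{cor}

When $\eta=O(1/L)$, this covers thresholds of order $L^{-2/3}$, the order that CDG recommend.

\subsection{Assumption W and the concentration condition}

Assumption A3 of Liu (2026) requires that, for all $x>0$ and all measurable $g_{it}$ with oscillation at most $c_{it}$,
\[
P\Big(\Big|\sum_{i,t}[g_{it}(\ve_{it})-\E g_{it}(\ve_{it})]\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{C_D\sum_{i,t}c_{it}^2}\Big).
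\]

\begin{prop}[W is strictly weaker]
There are absolute constants $c,C>0$ such that the following hold.

(a) A2 and A3 imply W with $\mu=0$ and $\eta=C\sqrt{C_D}/L$.

(b) Let $\tau=1/2$, $0<\varrho\le1$ and $\ve_{it}=z_{it}+\varrho\,\xi_i\zeta_t$. Here the $z_{it}$ are standard logistic, the $\xi_i$ and $\zeta_t$ are uniform signs, and all are independent. Then A2 holds with absolute constants, and W holds with $\mu=\varrho$ and $\eta=2/L$. However, $\E\|\Psi\|_\op^2\ge c\varrho^2NT$, and A3 requires $C_D\ge c\varrho^2L^2$.
\end{prop}

Fix $\varrho\le\mu_0$ in (b). Neither $\sqrt{C_D}/L$ nor the normalized operator norm of the scores tends to zero, yet QFA has error $O_P(1/L)$. Theorem 1 therefore cannot be obtained from a bound proportional to either quantity.

By (a), Theorem 1 contains the three rates of Liu's Theorem 1 under A1--A3. Two features of that theorem are not reproduced. It is phrased through an increment bound that is derived from A3, and I do not claim that this bound alone implies W. Also, its constant for the common component does not depend on $\gamma$, whereas mine does.

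\subsection{Sufficient conditions for weak dependence}

The first primitive condition involves at most four errors at a time.
\begin{description}
\item[V (Variance inequalities)] For all bounded measurable functions $g_t$ and $g_i$,
\begin{align*}
\Var\Big(\sum_tg_t(\ve_{it})\Big)&\le C_T\sum_t\|g_t\|_\infty^2&&\text{for each }i,\\
\Var\Big(\sum_ig_i(\ve_{is},\ve_{it})\Big)&\le C_N\sum_i\E[g_i(\ve_{is},\ve_{it})^2]&&\text{for each }s,t.
\end{align*}
The case $s=t$ is included, and $C_N$ and $C_T$ may depend on $N$ and $T$.
\end{description}
The second inequality plays the role of the condition on products of errors in Bai and Ng (2002, Assumption C). Let $\alpha(k)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $i$ and $s$, and all $A\in\sigma(\ve_{it}:t\le s)$ and $A'\in\sigma(\ve_{it}:t\ge s+k)$.

\begin{prop}[Fourth moments and mixing errors]
Under A2 and V, Assumption W holds with $\mu=0$ and
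\begin{equation}\label{additive}
\eta=\sqrt{C_N/N}+\sqrt{C_T/T}.
\end{equation}
Condition V holds in each of the following cases.

(a) Any four distinct errors are independent. Then $C_N=C_T=1$.

(b) The units can be divided into $H$ classes, within each of which the series $(\ve_{it})_t$ are pairwise independent. Then $C_N=H$ and $C_T=1+8\sum_{k=1}^{T-1}\alpha(k)$.
\end{prop}

Let $H$ be fixed in (b). The error of QFA is then $O_P(1/L)$ whenever $\sum_k\alpha(k)$ is bounded. Hence none of the logarithmic factors in the rates of Liu (2026, Proposition 4) is necessary. If $\alpha(k)\le Ck^{-a}$ with $0<a<1$, the error is $O_P(N^{-1/2}+T^{-a/2})$. QFA is consistent as soon as $\alpha(k)\to0$ uniformly in $N$ and $T$.

Independence between units can be dropped altogether. Place the units in a metric space, and let the distance between entries $(i,t)$ and $(j,s)$ be $\max\{\mathrm{dist}(i,j),|t-s|\}$. Define
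\[
\vartheta(m)=\sup\Big|\Cov\Big(g_0(\ve_{e_0}),\prod_{l=1}^5g_l(\ve_{e_l})\Big)\Big|.
\]
The supremum is over $|g_l|\le1$ and over entries $e_0,\dots,e_5$ such that $e_1,\dots,e_5$, which may coincide, are all farther than $m$ from $e_0$. It is at most four times the strong mixing coefficient between one entry and five others.

\begin{prop}[Mixing fields]
Suppose that A2 holds and that there are constants $C_F$ and $\nu\ge1$ with the following property. For all $m\ge1$, each unit has at most $C_Fm^\nu$ units within distance $m$, and $\vartheta(m)\le C_Fm^{-12\nu}$. Then W holds with $\mu=0$ and $\eta=C/L$, where $C$ depends only on $C_F$ and $\nu$.
\end{prop}

\subsection{Uniform rates}

Theorem 1 concerns averages. With more regularity, every loading and every factor is estimated accurately, without smoothing or sample splitting.

\begin{thm}[Maximum norm]
Suppose that A1 and A2 hold and that, for fixed positive constants $\bar f$, $\epsilon_0$, $H$ and $c_\alpha$:
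(i) the error densities are at most $\bar f$;
(ii) $\|\lambda_{0i}\|,\|f_{0t}\|\le B-\epsilon_0$;
(iii) the units form $H$ classes of mutually independent series, and $\alpha(k)\le e^{-2c_\alpha k}$.
If $N,T\to\infty$ with $(\log N)(\log T)^4=O(T)$, then
\[
\max_i\|\widehat\lambda_i-\widehat S\lambda_{0i}\|+\max_t\|\widehat f_t-\widehat Sf_{0t}\|=O_P\big(\sqrt{\log NT}/L\big).
\]
The same bound holds for $\max_{i,t}|\widehat\lambda_i'\widehat f_t-\lambda_{0i}'f_{0t}|$.
\end{thm}

Condition (iii) consists of conditions D(a) and D(d) of Liu (2026).

\subsection{Optimality of the rates}

Let $r=1$ and $B\ge3$. Below, suprema are over common components $\Pi=\Lambda_0F_0'$ that satisfy A1 with $\gamma=1/4$, and infima are over all estimators. The variables $z$ are i.i.d.\ standard normal with distribution function $\Phi$.

\begin{thm}[Minimax lower bounds]
(a) Let $m$ divide $N$ and $n$ divide $T$, and let $\ve_{it}=z_{\lceil i/m\rceil,\lceil t/n\rceil}-\Phi^{-1}(\tau)$. Then A2 and V hold with $C_N=m$ and $C_T=n$. With $\eta$ as in \eqref{additive},
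\[
\inf_{\widehat\Pi}\sup_\Pi P\big(\|\widehat\Pi-\Pi\|/\sqrt{NT}\ge\eta/13\big)\ge1/5.
\]
In this model A3 requires $C_D\ge mn/(4\log2)$.

(b) For all $N$ and $T$ there are three-wise independent errors, satisfying A2 with fixed constants and W(a) with $\eta=1/L$, for which
\[
\inf_{\widehat\Pi}\sup_\Pi P\big(\|\widehat\Pi-\Pi\|/\sqrt{NT}\ge1/2\big)\ge1/4.
\]

(c) Let $\ve_{it}=z_{it}-\Phi^{-1}(\tau)$, $N,T\ge2$ and $\log NT\le L^2$. For an absolute constant $c>0$,
\[
\inf_{\widehat\Pi}\sup_\Pi P\Big(\max_{i,t}|\widehat\Pi_{it}-\Pi_{it}|\ge c\sqrt{\log NT}/L\Big)\ge c.
\]
\end{thm}

Part (a) extends the construction of Liu (2026, Theorem 3) to blocks in both directions and shows that \eqref{additive} is sharp. For $N=T$ and $m=n=\sqrt N$ the optimal error is $N^{-1/4}$, while $\sqrt{C_D}/L$ stays bounded away from zero. This is compatible with Liu's lower bound, which concerns the worst model with a given $C_D$. Part (b) shows that W(b) cannot be omitted, and that four is the smallest order of independence that guarantees consistency. Part (c) shows that Theorem 2 is sharp for the common component.

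\section{Conclusion}

With pervasive factors, the optimal rate for QFA follows from fourth-order restrictions on the dependence of the errors, much as it does for principal components. Serial dependence is paid for relative to $T$ and cross-sectional dependence relative to $N$. Like the results of CDG and Liu (2026), the theorems concern the global minimizer. Whether a limiting distribution can be derived under V alone is not settled here.

\appendix
\section{Notation and Proofs}

\subsection{Notation and two preliminary lemmas}

The constants $c,C>0$ may change between uses. They depend only on the fixed constants in the result being proved. For a parameter $\theta$, put $\delta_{it}=\lambda_i'f_t-\lambda_{0i}'f_{0t}$ and $d=d(\theta)$. Note that $|\delta_{it}|\le2B^2$.

Changing the signs of matching columns of $\Lambda$ and $F$ affects neither $\delta_{it}$ nor membership in $\Theta^r$. For $\theta\in\Theta^r$, I therefore assume that $F'F_0$ has a nonnegative diagonal, and set
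\[
a_i=\lambda_i-\lambda_{0i},\qquad b_t=f_t-f_{0t},\qquad D^2=\frac1N\sum_i\|a_i\|^2+\frac1T\sum_t\|b_t\|^2.
\]
Then
\begin{equation}\label{delta}
\delta_{it}=a_i'f_{0t}+\lambda_{0i}'b_t+a_i'b_t.
\end{equation}

\begin{lem}\label{pert}
Under A1, $D^2\le C_0d^2$ on $\Theta^r$, where $C_0$ depends only on $(r,B,\gamma)$.
\end{lem}
\begin{proof}
I use Yu, Wang and Samworth (2015, Corollary 1). Let $v$ and $v_0$ be unit eigenvectors for the $k$th largest eigenvalues of symmetric matrices $\Sigma$ and $\Sigma_0$, with $v'v_0\ge0$. If that eigenvalue of $\Sigma_0$ is at distance at least $\gamma$ from the others, then $\|v-v_0\|\le2^{3/2}\|\Sigma-\Sigma_0\|_\op/\gamma$.

Let $X=\Lambda F'/\sqrt{NT}$, and define $X_0$ likewise. Both have norm at most $B$, so $\|X'X-X_0'X_0\|_\op\le2Bd$. The columns of $F/\sqrt T$ are the ordered leading eigenvectors of $X'X$. Hence $\|F-F_0\|/\sqrt T\le Cd$. Since $\Lambda/\sqrt N=XF/\sqrt T$, also $\|\Lambda-\Lambda_0\|/\sqrt N\le d+B\|F-F_0\|/\sqrt T$.
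\end{proof}

Knight's identity gives
\begin{equation}\label{knight}
M(\theta)-M(\theta_0)=R(\theta)-\frac1{NT}\sum_{i,t}\psi_{it}\delta_{it},
\end{equation}
where $R(\theta)$ is the average of the nonnegative terms
\[
R_{it}=\int_0^{\delta_{it}}(\I\{\ve_{it}\le s\}-\I\{\ve_{it}\le0\})\,ds.
\]
By A2, $\Psi=-Z([0,\tau])$. Write $\omega_0=\omega([0,\tau])$.

Let $\cH=\{\pm2^{-j}\kappa:j\ge0\}$. For $h\in\cH$, the band $\cI_h$ is the open interval with endpoints $\tau+\uf h/2$ and $\tau+\uf h$. The bands are disjoint and have lengths $\uf|h|/2$. By A2 they lie in $[0,1]$, and $U_{it}\in\cI_h$ implies $0<\ve_{it}/h<1$. Put $Z_h=Z(\cI_h)$ and $\omega_h=\omega(\cI_h)$. For a set $S$ of entries, $Z_h(S)$ is the sum of $Z_h$ over $S$.

Given $h_*\in(0,\kappa]$, let $\cH_*=\{h\in\cH:|h|\ge h_*\}$. Sums and maxima over $h$ run over $\cH_*$. If $6h_*\le|\delta|\le2B^2$, let $h(\delta)$ be the element of $\cH$ of largest modulus with $\delta/h\ge3$. Then
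\begin{equation}\label{level}
h(\delta)\in\cH_*,\qquad3\le\delta/h(\delta)\le C_1:=\max\{6,2B^2/\kappa\}.
\end{equation}

\begin{lem}\label{band}
For any sets $S_h\subset\{(i,t):\delta_{it}/h\ge2\}$,
\[
NT\,R(\theta)\ge\sum_h\big\{\tfrac12\uf h^2|S_h|+|h|Z_h(S_h)\big\}.
\]
\end{lem}
\begin{proof}
If $(i,t)\in S_h$ and $U_{it}\in\cI_h$, then $R_{it}=|\delta_{it}|-|\ve_{it}|\ge|h|$. Each $U_{it}$ lies in at most one band, and all $R_{it}$ are nonnegative. Thus $NT\,R(\theta)\ge\sum_h|h|\sum_{(i,t)\in S_h}\I\{U_{it}\in\cI_h\}$, which is the claim.
\end{proof}

\subsection{Proof of Theorem 1}

The main step is deterministic. Below, $1_Q$ is the indicator vector of a set $Q$.

\begin{lem}\label{curv}
Under A1 and A2 there are nonrandom partitions $\mathcal P$ of the units and $\mathcal Q$ of the dates, each with at most $C$ classes, such that for all $h_*\in(0,\kappa]$ and $\theta\in\Theta^r$,
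\[
R(\theta)\ge c_1d^2-Ch_*^2-CVd-Cd^2\max_h\frac{\omega_h}{|h|}.
\]
Here $c_1>0$ is a constant and
\[
V^2=\sum_hV_h^2,\qquad V_h^2=\sum_{Q\in\mathcal Q}\frac{\|Z_h1_Q\|^2}{NT^2}+\sum_{P\in\mathcal P}\frac{\|Z_h'1_P\|^2}{N^2T}.
\]
\end{lem}
\begin{proof}
\emph{Entries that carry the error.} Call $(i,t)$ good if $|\delta_{it}|\ge6h_*$ and $\|a_i\|^2+\|b_t\|^2\le2C_0\delta_{it}^2$. Every other entry satisfies
\[
\delta_{it}^2\le36h_*^2+(\|a_i\|^2+\|b_t\|^2)/(2C_0).
\]
By Lemma \ref{pert}, these other entries contribute at most $36h_*^2+d^2/2$ to $d^2$. Let $G_h$ be the set of good entries with $h(\delta_{it})=h$. By \eqref{level},
\begin{equation}\label{mass}
\frac1{NT}\sum_hh^2|G_h|\ge C_1^{-2}\big(d^2/2-36h_*^2\big).
\end{equation}
On $G_h$, the vectors $\lambda_{0i}$, $a_i/h$, $f_{0t}$ and $b_t/h$ all lie in the centered ball of radius $B_1=\max\{1,B,C_1\sqrt{2C_0}\}$.

\emph{Rectangles.} Put $\epsilon=1/\{2B_1(2+\kappa)\}$. Fix a partition of that ball into finitely many pieces of diameter at most $\epsilon$, one of which is the central piece $\{x:\|x\|\le\epsilon/2\}$. By \eqref{delta},
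\[
\delta_{it}/h=\phi_h(\lambda_{0i},a_i/h,f_{0t},b_t/h),\qquad\phi_h(l,a,f,b)=a'f+l'b+h\,a'b.
\]
On a product of four pieces, each inner product varies by at most $2B_1\epsilon$. Therefore $\phi_h$ varies by at most $1$.

Let $\mathcal P$ group the units by the piece that contains $\lambda_{0i}$, and let $\mathcal Q$ group the dates by the piece that contains $f_{0t}$. At level $h$, consider the disjoint rectangles $I\times J$ with
\[
I=\{i\in P:a_i/h\in E\},\qquad J=\{t\in Q:b_t/h\in E'\},
\]
where $P\in\mathcal P$, $Q\in\mathcal Q$, and $E,E'$ are pieces. There are at most $C$ of them. Let $S_h$ be the union of those that meet $G_h$. Then $G_h\subset S_h\subset\{\delta_{it}/h\ge2\}$. For a rectangle in $S_h$, the pieces $E$ and $E'$ cannot both be central, because $\phi_h(l,0,f,0)=0$.

\emph{Counting on a rectangle.} Define
\[
I_h=\{i:\|a_i\|>\epsilon|h|/2\},\qquad J_h=\{t:\|b_t\|>\epsilon|h|/2\},\qquad p_h=\frac{|I_h|}N+\frac{|J_h|}T.
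\]
Summing a geometric series for each unit and each date gives
\begin{equation}\label{ph}
\sum_hh^2p_h\le CD^2\le Cd^2.
\end{equation}
If neither piece is central, then $I\subset I_h$ and $J\subset J_h$, so
\[
|Z_h(I\times J)|\le\|Z_h\|_\op\sqrt{|I||J|}\le NT\omega_hp_h.
\]
If only $E'$ is central, then $I\subset I_h$ and $J=Q\setminus J_h$, so
\[
|Z_h(I\times J)|\le|1_I'Z_h1_Q|+|1_I'Z_h1_{Q\cap J_h}|\le NT(V_h\sqrt{p_h}+\omega_hp_h).
\]
The case in which only $E$ is central is symmetric. By the Cauchy--Schwarz inequality and \eqref{ph},
\[
\frac1{NT}\sum_h|h||Z_h(S_h)|\le C\sum_h\Big(|h|\sqrt{p_h}\,V_h+h^2p_h\frac{\omega_h}{|h|}\Big)\le CVd+Cd^2\max_h\frac{\omega_h}{|h|}.
\]
Lemma \ref{band} and \eqref{mass} complete the proof.
\end{proof}

\emph{Reduction.} If $K\eta>\kappa$, then \eqref{growth} holds for large $C$, because $M(\theta)-M(\theta_0)\ge-d$ and $d\le2B^2$. Otherwise take $h_*=K\eta$. By \eqref{delta},
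\[
\frac1{NT}\Big|\sum_{i,t}\psi_{it}\delta_{it}\Big|\le V_0D+\omega_0D^2,\qquad V_0=\frac{\|\Psi F_0\|}{T\sqrt N}+\frac{\|\Psi'\Lambda_0\|}{N\sqrt T}.
\]
Combining this with \eqref{knight} and Lemmas \ref{pert} and \ref{curv} gives, for all $\theta\in\Theta^r$,
\begin{equation}\label{master}
M(\theta)-M(\theta_0)\ge\Big\{c_1-C_2\Big(\omega_0+\max_h\frac{\omega_h}{|h|}\Big)\Big\}d^2-C(V+V_0)d-CK^2\eta^2.
\end{equation}
None of the random coefficients depends on $\theta$.

\emph{The coefficient of $d$.} W(a), applied to $g=\tau-\I_{[0,\tau]}$, gives $\E V_0^2\le C\eta^2$. For signs $s_h\in\{-1,1\}$, the function $g=\frac12\sum_hs_h(\I_{\cI_h}-|\cI_h|)$ has mean zero. It is bounded by one because the bands are disjoint. Hence W(a) gives
\[
\E\Big\|\sum_hs_hZ_h1_Q\Big\|^2\le4NT^2\eta^2.
\]
Averaging over all choices of signs removes the cross terms, so $\sum_h\E\|Z_h1_Q\|^2\le4NT^2\eta^2$. The same argument applies to $Z_h'1_P$. Thus $\E V^2\le C\eta^2$, however many bands there are.

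\emph{The coefficient of $d^2$.} We have $\omega_0+\max_h\omega_h/|h|\le(1+\uf)\mu+e$, where
\[
e=(\omega_0-\mu\tau)_++\Big\{\sum_hh^{-2}(\omega_h-\mu|\cI_h|)_+^2\Big\}^{1/2}.
\]
Since $\eta\le\kappa/K$ and $|h|\ge K\eta$, W(b) gives
\[
\E e^2\le2\eta(1+\eta)+C\sum_h\Big(\frac\eta{|h|}+\frac{\eta^2}{h^2}\Big)\le\frac CK.
\]

\emph{Conclusion.} Set $\mu_0=c_1/\{4C_2(1+\uf)\}$. By Markov's inequality, with probability at least $1-C/K$, both $e\le c_1/(4C_2)$ and $V+V_0\le K\eta$. On this event the right side of \eqref{master} is at least
\[
\tfrac12c_1d^2-CK\eta d-CK^2\eta^2\ge\tfrac14c_1d^2-C'K^2\eta^2.
\]
This proves \eqref{growth}. Since $M(\widehat\theta)\le M(\theta_0)$, it follows that $d(\widehat\theta)\le CK\eta$, and Lemma \ref{pert} gives \eqref{rate}. $\blacksquare$

\subsection{Proof of Corollary 1}

Take $h_*=\eta$, which is eventually at most $\kappa$. I first show that, uniformly over $\theta\in\Theta^l$ and $l\le k_{\max}$,
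\begin{equation}\label{over}
M(\theta)-M(\theta_0)\ge cd^2-O_P(\eta\log(2L)).
\end{equation}
The matrix $(\delta_{it})$ has rank at most $k=r+k_{\max}$. Assume $T\le N$; otherwise transpose. The singular value decomposition gives $\delta_{it}=u_i'v_t$ with $u_i,v_t\in\mathbb R^k$ and
\[
\frac1N\sum_i\|u_i\|^2=d^2,\qquad\frac1T\sum_t\|v_t\|^2\le k,\qquad\|v_t\|\le L.
\]
Now call an entry good if $|\delta_{it}|\ge6h_*$, $\|v_t\|\ge1/2$ and $\|u_i\|\|v_t\|\le2\sqrt k|\delta_{it}|$. Every other entry satisfies
\[
\delta_{it}^2\le36h_*^2+\|u_i\|^2/4+\|u_i\|^2\|v_t\|^2/(4k).
\]
Hence \eqref{mass} holds for the corresponding sets $G_h$.

Divide each annulus $\{2^j\le\|x\|<2^{j+1}\}$, $j\in\mathbb Z$, into at most $C$ pieces of diameter at most $2^j/(6\sqrt kC_1)$. Form rectangles according to the pieces that contain $u_i$ and $v_t$, and let $S_h$ be the union of those that meet $G_h$. On such a rectangle, $\delta_{it}$ differs by at most $|h|$ from its value at an entry of $G_h$, so $\delta_{it}/h\ge2$.

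There are at most $C\log(2L)$ rectangles in $S_h$. Indeed, on $G_h$ we have $1/2\le\|v_t\|\le L$ and $3|h|\le\|u_i\|\|v_t\|\le2\sqrt kC_1|h|$. A rectangle with $n$ entries contributes to the bound in Lemma \ref{band} at least
\[
\tfrac12\uf h^2n-|h|\omega_h\sqrt{nNT}\ge\tfrac14\uf h^2n-NT\omega_h^2/\uf.
\]
Therefore $R(\theta)\ge cd^2-C\eta^2-C\log(2L)\sum_h\omega_h^2$. The linear term in \eqref{knight} is at most $\sqrt k\,\omega_0d$ in absolute value. By W(b) with $\mu=0$, $\E(\omega_0^2+\sum_h\omega_h^2)\le C\eta$. This proves \eqref{over}.

Since $M(\widehat\theta^{k_{\max}})\le M(\theta_0)$, \eqref{over} gives $d(\widehat\theta^{k_{\max}})^2=o_P(P_{NT})$. By Weyl's inequality for singular values, $|\widehat d_j^{1/2}-\sigma_{Nj}^{1/2}|\le d(\widehat\theta^{k_{\max}})$, where $\sigma_{Nj}=0$ for $j>r$. This settles the first estimator.

For the second, use $M(\widehat\theta^l)-M(\widehat\theta^r)\ge M(\widehat\theta^l)-M(\theta_0)$. If $l>r$, the right side is at least $-o_P(P_{NT})$. If $l<r$, then $d(\widehat\theta^l)^2\ge\sigma_{Nr}\ge\gamma$, so it is at least $c\gamma-o_P(1)$. In both cases $r$ is preferred to $l$ with probability tending to one. $\blacksquare$

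\subsection{Proofs of Propositions 1--3}

For any bounded random matrix $Z=(Z_{it})$, bounding $Z'Z-\E Z'Z$ in the Frobenius norm gives
\begin{equation}\label{four}
\E\|Z\|_\op^2\le\|\E Z'Z\|_\op+\Big\{\sum_{s,t}\Var\Big(\sum_iZ_{is}Z_{it}\Big)\Big\}^{1/2}.
\end{equation}
I also use the standard inequality $|\Cov(X,Y)|\le4\alpha\|X\|_\infty\|Y\|_\infty$, where $\alpha$ is the strong mixing coefficient between $\sigma(X)$ and $\sigma(Y)$.

\begin{proof}[Proof of Proposition 1]
(a) Let $g$ be as in W(a). For unit vectors $u$ and $v$, A3 gives $P(|u'g(U)v|\ge x)\le2e^{-x^2/(4C_D)}$. The two unit spheres have $1/4$-nets with at most $9^N$ and $9^T$ points. Hence
\[
P(\|g(U)\|_\op\ge2x)\le2\cdot9^{N+T}e^{-x^2/(4C_D)}.
\]
Integration yields
\begin{equation}\label{net}
\E\|g(U)\|_\op^2\le CC_D(N+T)\le2CC_DNT/L^2.
\end{equation}
This implies W(a). The choice $g=\I_\cI-|\cI|$ gives W(b).

(b) Let $\varphi$ be the logistic density. The errors have the symmetric density $\bar\varphi(x)=\{\varphi(x-\varrho)+\varphi(x+\varrho)\}/2$, which gives A2. They are pairwise independent, so W(a) holds with $\eta=1/L$.

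Since $\log\varphi$ is $1$-Lipschitz, $|\varphi(x\pm\varrho)/\bar\varphi(x)-1|\le\tanh\varrho\le\varrho$. For an interval $\cI$ of length $\ell$, it follows that $\E[Z(\cI)\mid\xi,\zeta]=m_\cI\,\xi\zeta'$ with $|m_\cI|\le\varrho\ell$. Given $(\xi,\zeta)$, the entries of $Z(\cI)-m_\cI\xi\zeta'$ are independent, centered and bounded by one, with variances at most $2\ell$. By \eqref{four}, the expected squared operator norm of this matrix is at most
\[
N+\{N(4\ell^2T^2+T)\}^{1/2}\le2NT(\ell+1/L)/L.
\]
This proves W(b). For $\cI=[0,1/2]$ we have $|m_\cI|=\frac12\tanh(\varrho/2)$. Jensen's inequality gives $\E\|\Psi\|_\op^2\ge c\varrho^2NT$, and \eqref{net} gives the bound on $C_D$.
\end{proof}

\begin{proof}[Proof of Proposition 2]
For $g$ as in W(a), condition V gives
\[
\E\|g(U)v\|^2\le NC_T\|v\|^2,\qquad\E\|g(U)'u\|^2\le TC_N\|u\|^2.
\]
This proves W(a). Let $Z=Z(\cI)$ and $\ell=|\cI|$. Then $\|\E Z'Z\|_\op\le NC_T$, $Z_{it}^2\le1$ and $\E Z_{it}^2\le\ell$. Applying the second inequality of V and then the first,
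\[
\sum_{s,t}\Var\Big(\sum_iZ_{is}Z_{it}\Big)\le C_N\sum_i\E\Big(\sum_tZ_{it}^2\Big)^2\le C_NN(\ell^2T^2+C_TT).
\]
By \eqref{four},
\[
\E\,\omega(\cI)^2\le\frac{C_T}T+\sqrt{\frac{C_N}N}\Big(\ell+\sqrt{\frac{C_T}T}\Big)\le\eta(\ell+\eta).
\]
In case (a), the summands in each inequality of V are uncorrelated. In case (b), those in the second inequality are uncorrelated within a class, and the Cauchy--Schwarz inequality over classes gives $C_N=H$. The value of $C_T$ follows by summing, over $s\ne t$,
\[
|\Cov(g_s(\ve_{is}),g_t(\ve_{it}))|\le2\alpha(|t-s|)(\|g_s\|_\infty^2+\|g_t\|_\infty^2).\qedhere
\]
\end{proof}

\begin{lem}\label{six}
Fix $m\ge1$ and $\nu\ge1$, and suppose that each unit has at most $C_Fm^\nu$ units within distance $m$. With $p=m^\nu/L^2$ and $\ell=|\cI|$,
\[
\E\|Z(\cI)\|_\op^6\le C(NT)^3\{\vartheta(m)+p^2(\ell+p)^3\}.
\]
The bound also holds for the submatrix formed by any subset of the units, with the metric and $\vartheta$ defined on that subset.
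\end{lem}
\begin{proof}
With $Z=Z(\cI)$,
\[
\|Z\|_\op^6\le\mathrm{tr}(ZZ')^3=\sum Z_{i_1t_1}Z_{i_2t_1}Z_{i_2t_2}Z_{i_3t_2}Z_{i_3t_3}Z_{i_1t_3}.
\]
View the six index positions as the vertices of a hexagon and the six factors as its edges. Merge two unit positions, or two date positions, whenever their values are within distance $m$, and take the transitive closure. Let $q\in\{2,\dots,6\}$ be the number of vertices that remain. Choosing one index freely in each merged vertex, and the others along a spanning tree, shows that at most $C(NT)^3p^{6-q}$ tuples have a given $q$.

The merged graph is connected, so it has at least $q-1$ distinct edges. Entries on distinct edges are farther apart than $m$. If $q\ge5$, six factors occupy at least four edges, so some factor is alone on its edge. That factor is centered, and the expectation of the product is at most $\vartheta(m)$ in absolute value.

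If $q\le4$, keep one factor from each of $q-1$ distinct edges and bound the others by one. Since $\E|Z_{it}|\le2\ell$, separating the retained factors one at a time bounds the absolute expectation by $(2\ell)^{q-1}+2\vartheta(m)$. There are at most $(NT)^3$ tuples in all, and $\sum_{q=2}^4p^{6-q}\ell^{q-1}\le p^2(\ell+p)^3$. The same counts are upper bounds for any subset of the units.
\end{proof}

\begin{proof}[Proof of Proposition 3]
Grouping units by dyadic distance gives
\[
\sum_j|\Cov(g(U_{it}),g(U_{jt}))|\le C_F+C_F\sum_{k\ge0}2^{(k+1)\nu}\vartheta(2^k)\le C.
\]
The sum over dates is bounded in the same way. An eigenvalue is at most the largest absolute row sum, so W(a) holds with $\eta=C/L$. Lemma \ref{six} with $m=L^{1/(2\nu)}$ has $p=L^{-3/2}$ and $\vartheta(m)\le C_FL^{-6}$. It gives $\E\,\omega(\cI)^6\le CL^{-3}(\ell+1/L)^3$, and W(b) follows from Jensen's inequality.
\end{proof}

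\subsection{Proof of Theorem 2}

The notation of Section A.1 now refers to $\widehat\theta$ with aligned signs. By Theorem 1 and Proposition 2, $D=O_P(1/L)$.

\emph{Two random quantities.} Put $\gamma_1=\min\{1,\sqrt\gamma\}$. Fix partitions $\mathcal P$ and $\mathcal Q$, with at most $C$ classes, within which $\lambda_{0i}$ and $f_{0t}$ vary by at most $\gamma_1/4$. Let $\mathcal S=\{2^j/L:j\ge0\}$. For $s\in\mathcal S$, set
\[
\mathcal J_s=[\tau-B\bar fs,\tau+B\bar fs]\cap[0,1],\qquad Y_s=Z(\mathcal J_s).
\]
Then $|\ve_{it}|\le Bs$ implies $U_{it}\in\mathcal J_s$. Also $Y_s=0$ once $B\bar fs\ge1$. Let $\Xi$ be the largest of
\[
\Big\|\frac1T\sum_t\psi_{it}f_{0t}\Big\|,\qquad\Big|\frac1T\sum_{t\in Q}(Z_h)_{it}\Big|,\qquad\Big|\frac1T\sum_t(Y_s)_{it}\Big|
\]
and of the analogous averages over units. The maximum is over all units, dates and classes, all $s\in\mathcal S$, and all $h\in\cH$ with $|h|\ge1/L$. There are $O((N+T)\log L)$ nonzero averages.

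For the averages over units, apply Hoeffding's inequality within each of the $H$ classes. For those over dates, apply Merlev\`ede, Peligrad and Rio (2009, Theorem 2). Together with the covariance inequality, that theorem states that centered variables $|X_t|\le C$ with mixing coefficients at most $e^{-2c_\alpha k}$ satisfy
\[
P\Big(\Big|\sum_{t\le T}X_t\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{T+x\log^2T}\Big).
\]
A union bound and the growth condition give $\Xi=O_P(\sqrt{\log NT}/L)$.

Next let $\Omega^2=\sum_{s\in\mathcal S}\omega(\mathcal J_s)^2/s^2$. Take $m=L^{1/8}$, and within one of the $H$ classes put distinct units at distance $m+1$. In the definition of $\vartheta(m)$, factors from other units separate by independence. What remains is $\E[X_-X_0X_+]$, where $X_0$ is the centered factor and $X_-$ and $X_+$ collect earlier and later dates. This equals $\Cov(X_-,X_0X_+)+\E X_-\Cov(X_0,X_+)$, so $\vartheta(m)\le16e^{-2c_\alpha m}$. Applying Lemma \ref{six} with $\nu=1$ to each class gives $\E\,\omega(\mathcal J_s)^2\le CL^{-5/4}s$. Hence $\E\Omega^2\le CL^{-1/4}$, and
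\begin{equation}\label{Om}
\Omega=O_P(L^{-1/8}).
\end{equation}

\emph{First-order conditions.} Replace $\widehat\lambda_i$ by $\widehat\lambda_i-ua_i$ for small $u>0$. The new vector lies in the ball of radius $B$. An orthogonal rotation restores the normalization without changing norms or the common component. Optimality of $\widehat\theta$ therefore gives
\begin{equation}\label{foc}
\frac1T\sum_t(\chi_{it}-\tau)a_i'\widehat f_t\le0
\end{equation}
for some $\chi_{it}$ between $\I\{\ve_{it}<\delta_{it}\}$ and $\I\{\ve_{it}\le\delta_{it}\}$.

Similarly, replace $\widehat f_t$ by $\widehat f_t-ub_t$. This adds to $\widehat F'\widehat F/T$ a symmetric matrix $E$ with $\|E\|\le2Bu\|b_t\|/T$. To restore the normalization, let
\[
I^\circ=\{i:\|a_i\|\le\epsilon_0/2\},\qquad J^\circ=\{t'\ne t:\|b_{t'}\|\le\epsilon_0/2\},\qquad\Sigma=\frac1T\sum_{t'\in J^\circ}\widehat f_{t'}\widehat f_{t'}'.
\]
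A fraction at most $C(D^2+1/T)$ of the units and dates lies outside these sets. With probability tending to one, the eigenvalues of $\Sigma$ thus lie in $[1/2,1]$ for every $t$. Put $O=(\Sigma-E)^{1/2}\Sigma^{-1/2}$, so that $O\Sigma O'=\Sigma-E$ and $\|O-I_r\|\le C\|E\|$.

Multiply the factors in $J^\circ$ by $O$ and the loadings in $I^\circ$ by $(O')^{-1}$, and then rotate orthogonally. By (ii), the result lies in $\Theta^r$ for small $u$. This correction leaves the common component unchanged on $I^\circ\times J^\circ$ and moves every other entry by at most $C\|E\|$. Letting $u\downarrow0$ gives
\begin{equation}\label{foc2}
\frac1N\sum_i(\widetilde\chi_{it}-\tau)b_t'\widehat\lambda_i\le C\|b_t\|(D^2+1/T),
\end{equation}
where $\widetilde\chi_{it}$ lies between the same two indicators.

\emph{An inequality for one unit.} Suppose $a_i\ne0$. Let $w_t=a_i'f_{0t}$ and $n_i=\#\{t:|\ve_{it}|\le B\|b_t\|\}$. We have $|\delta_{it}-w_t|=|\widehat\lambda_i'b_t|\le B\|b_t\|$. For $w_t\neq0$, this implies
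\[
(\chi_{it}-\I\{\ve_{it}\le0\})w_t\ge|w_t|\,\I\{0<\ve_{it}/w_t\le1/2\}-2|w_t|\,\I\{|\ve_{it}|\le B\|b_t\|\}.
\]
The inequality is immediate if $|\ve_{it}|\le B\|b_t\|$. Otherwise, for $w_t>0$, the condition $\ve_{it}\le w_t/2$ forces $\ve_{it}<\delta_{it}$. For $w_t<0$, the condition $\ve_{it}\ge w_t/2$ forces $\ve_{it}>\delta_{it}$. In the remaining cases the left side is nonnegative and the right side is zero. Summing over $t$ and using \eqref{foc},
\begin{equation}\label{row}
\frac1T\sum_{t:w_t\ne0}|w_t|\,\I\{0<\ve_{it}/w_t\le1/2\}\le\|a_i\|(D+\Xi+2Bn_i/T).
\end{equation}

The mean square of $w_t$ is at least $\gamma_1^2\|a_i\|^2$, and $|w_t|\le B\|a_i\|$. Hence at least $cT$ dates have $|w_t|\ge\gamma_1\|a_i\|/2$. Some class $Q$ with $|Q|\ge cT$ contains one of them. On $Q$, $w_t$ has constant sign and $|w_t|\ge\gamma_1\|a_i\|/4$. Since $\|a_i\|\le2B$, there is an $h\in\cH$ of that sign with $c\|a_i\|\le|h|\le\gamma_1\|a_i\|/8$.

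If $|h|<1/L$, then $\|a_i\|\le C/L$. Otherwise, counting the dates $t\in Q$ with $U_{it}\in\cI_h$ bounds the left side of \eqref{row} from below by $(\gamma_1\|a_i\|/4)(c\|a_i\|-\Xi)$. In both cases,
\begin{equation}\label{self}
\|a_i\|\le C(1/L+D+\Xi+n_i/T).
\end{equation}
The same argument, starting from \eqref{foc2}, gives the corresponding bound for $\|b_t\|$, with $n_i/T$ replaced by $N^{-1}\#\{i:|\ve_{it}|\le B\|a_i\|\}$.

\emph{Iteration.} Define
\[
\mathcal E(s)^2=\frac1N\sum_i\|a_i\|^2\I\{\|a_i\|>s\}+\frac1T\sum_t\|b_t\|^2\I\{\|b_t\|>s\}.
\]
Let $s\in\mathcal S$ satisfy $s\ge D+\Xi$. For $v\in\mathcal S$ with $v>s$, put $J(v)=\{t:v/2<\|b_t\|\le v\}$, and let $y=T^{-1}\sum_{v>s}Y_v1_{J(v)}$. Then
\[
\frac{n_i}T\le|\mathcal J_s|+\Xi+\sum_{v>s}|\mathcal J_v|\frac{|J(v)|}T+y_i\le Cs+|y_i|,
\]
because the sum over $v$ is at most $CD$. By the Cauchy--Schwarz inequality,
\[
\frac{\|y\|}{\sqrt N}\le\sum_{v>s}\omega(\mathcal J_v)\sqrt{|J(v)|/T}\le2\Omega\,\mathcal E(s).
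\]
By \eqref{self}, $\|a_i\|\le C_3(s+|y_i|)$, where $C_3\ge1$ may be taken to be a power of two. If $\|a_i\|>2C_3s$, it follows that $\|a_i\|\le2C_3|y_i|$. The same reasoning applies to the dates, so
\[
\mathcal E(2C_3s)\le C\Omega\,\mathcal E(s).
\]

Let $s_0$ be the least element of $\mathcal S$ with $s_0\ge D+\Xi$, and let $s_4=(2C_3)^4s_0$. Four iterations and \eqref{Om} give $\mathcal E(s_4)\le C\Omega^4D=O_P(L^{-3/2})$. Since $s_4\ge1/L$, the fraction of dates with $\|b_t\|>s_4$ is at most $L^2\mathcal E(s_4)^2=O_P(1/L)$. Therefore
\[
\max_in_i/T\le|\mathcal J_{s_4}|+\Xi+O_P(1/L)=O_P(\sqrt{\log NT}/L).
\]
Now \eqref{self} bounds $\max_i\|a_i\|$, and its counterpart bounds $\max_t\|b_t\|$. Finally, $|\delta_{it}|\le B(\|a_i\|+\|b_t\|)$. $\blacksquare$

\subsection{Proof of Theorem 3}

As in the proof of Liu's Theorem 3, a matrix with entries in $[1/2,3/2]$ that depend only on $t$, or only on $i$, is admissible. After normalization its loadings lie in $[1/2,3/2]$ and its factors are at most $3$. In each part the errors have a fixed, positive and continuous density, so A2 holds.

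\emph{Part (a).} The Cauchy--Schwarz inequality within the independent blocks gives V with $C_N=m$ and $C_T=n$. By symmetry, assume $m/N\ge n/T$. Put $\varpi=\frac12\sqrt{m/N}$, so that $\eta/4\le\varpi\le1/2$. Let $\Pi_{it}=1+\varpi s_{\lceil t/n\rceil}$, where the $s_j$ are independent uniform signs.

The data on $s_j$ amount to $N/m$ independent $N(\varpi s_j,1)$ variables. Every estimate of $s_j$ is therefore wrong with probability at least $\Phi(-1/2)>0.3$. Estimate $s_j$ by the sign of the average of $\widehat\Pi_{it}-1$ over the $j$th block of dates, and let $\pi$ be the fraction of wrong signs. Then $\|\widehat\Pi-\Pi\|^2/(NT)\ge\varpi^2\pi$. Since $\E\pi>0.3$ and $\pi\le1$, we have $P(\pi\ge0.1)\ge0.2$. The lower bound follows because $\varpi/\sqrt{10}\ge\eta/13$.

For the last claim, apply A3 to the indicators that the errors in one block exceed their median. Their centered sum has absolute value $mn/2$ almost surely. Thus $1\le2\exp\{-mn/(4C_D)\}$.

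\emph{Part (b).} Let $\xi_i,\zeta_t,\xi_i^*,\zeta_t^*$ be independent uniform signs, independent of the $z_{it}$. Let $q$ be the $\tau$-quantile of $\xi_1+z_{11}$, and set
\[
\Pi_{it}=\xi_i\zeta_t,\qquad\Pi_{it}^*=\xi_i^*\zeta_t^*,\qquad\ve_{it}=\Pi_{it}^*+z_{it}-q.
\]
The errors are independent of $\Pi$, which is always admissible. In a product of one, two or three distinct entries of $\Pi^*$, some sign occurs exactly once, because a bipartite graph has no cycle of length less than four. All such products have mean zero. Hence the errors are three-wise independent, and W(a) holds with $\eta=1/L$.

The data are symmetric in $\Pi$ and $\Pi^*$, so $\|\widehat\Pi-\Pi\|$ and $\|\widehat\Pi-\Pi^*\|$ have the same law. The inner product of $\Pi$ and $\Pi^*$ is symmetrically distributed, so $\|\Pi-\Pi^*\|^2\ge2NT$ with probability at least $1/2$. On this event one of the two distances is at least $\sqrt{NT}/2$. The claim follows on averaging over $\Pi$.

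\emph{Part (c).} By symmetry, assume $N\le T$. Let $\varpi^2=\log T/(8N)\le1/8$. Consider the matrix of ones and the $T$ matrices obtained by adding $\varpi$ to one of its columns. They are $\varpi$ apart in the maximum norm. Each of the $T$ alternatives has Kullback--Leibler divergence $N\varpi^2/2=(\log T)/16$ from the first hypothesis.

By Tsybakov (2009, Theorem 2.5), for $T+1\ge3$ hypotheses with this separation and these divergences, every estimator errs by at least $\varpi/2$ under one of them, with probability bounded below by an absolute constant. Since $\log T\ge\frac12\log NT$, the claim follows. $\blacksquare$

\section*{References}
\begin{description}\small
\item Ando, T., and J. Bai (2020). Quantile co-movement in financial markets: a panel quantile model with unobserved heterogeneity. \emph{Journal of the American Statistical Association} 115, 266--279.
\item Bai, J., and S. Ng (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.
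\item Belloni, A., M. Chen, O. H. Madrid Padilla, and Z. Wang (2023). High-dimensional latent panel quantile regression with an application to asset pricing. \emph{Annals of Statistics} 51, 96--121. arXiv:1912.02151.
\item Chamberlain, G., and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51, 1281--1304.
\item Chen, L., J. J. Dolado, and J. Gonzalo (2021). Quantile factor models. \emph{Econometrica} 89, 875--910.
\item Chung, F. R. K., R. L. Graham, and R. M. Wilson (1989). Quasi-random graphs. \emph{Combinatorica} 9, 345--362.
\item He, Y., X.-B. Kong, L. Yu, and X. Zhang (2020). Separating common and idiosyncratic components without moment condition and on the weighted $L_1$ minimization path. arXiv:2006.08214.
\item Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} 26, 755--770.
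\item Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.
\item Mendelson, S. (2015). Learning without concentration. \emph{Journal of the ACM} 62, Article 21.
\item Merlev\`ede, F., M. Peligrad, and E. Rio (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In \emph{High Dimensional Probability V}, IMS Collections 5, 273--292.
\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wang, Y., L. Su, and Y. Zhang (2022). Low-rank panel quantile regression: estimation and inference. arXiv:2210.11062.
\item Yu, Y., T. Wang, and R. J. Samworth (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102, 315--323.
\end{description}
\end{document}
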